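# NONPARAMETRIC IDENTIFICATION AND ROOT-$n$ ESTIMATION IN THE MIXTURE FORWARD–INCUBATION-TIME MODEL WITH INFECTION BEFORE, AT, AND AFTER DEPARTURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Travellers who leave an outbreak area without symptoms and fall ill later carry information on the incubation period, although their infection times are unknown. The mixture forward–incubation-time model extracts this information under three assumptions: a parametric incubation distribution, an epidemic in equilibrium, and no infection after departure. We remove all three. We first show that duration times alone cannot suffice, because infection after departure can mimic a longer incubation period exactly. We then add the departure dates, which the design already records. Infection may occur before, at, or after departure, at unknown rates that vary with calendar time, and the volume of travel is also unknown. The incubation distribution function $F$ is nevertheless identifiable in two situations. In the first, $F(t)=o(t^2)$ near zero, and a later departure is riskier on at least one date. The exponent two is sharp, and the minimax rate under $F(t)\le Kt^\beta$ is $n^{-(\beta-2)/(2\beta-1)}$. In the second, the epidemic is out of equilibrium in a sense that covers logistic, Gompertz, and Gaussian curves. Then no condition at zero and no smoothness of the incubation density is needed, and an explicit estimator converges uniformly at rate $n^{-1/2}$ with a Gaussian limit.

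## 1. Introduction

Quarantine periods are set from the upper tail of the incubation distribution. Early in an outbreak this distribution is hard to estimate, because the moment of infection is seldom seen and reports of it are unreliable. Qin et al. (2020) proposed a design that needs no such reports. For 1211 people who left Wuhan without symptoms and later developed COVID-19, they recorded the *duration time* $T$ from departure to onset.

Let the incubation period $Y$ have probability density function (pdf) $f$, distribution function $F$, survival function $S=1-F$, and mean $\mu$. In the *mixture forward–incubation-time model* of Qin et al. (2020), $T$ has pdf
$$h(t)=pf(t)+(1-p)S(t)/\mu,\qquad t>0. \tag{1.1}$$
The first component describes people infected at departure. The second describes people infected earlier, at a constant rate.

Deng et al. (2021) developed likelihood inference for parametric $f$. Wang et al. (2024) gave identifiability conditions for two-parameter families and a likelihood ratio test for the exponential case. They left two problems open: identification when $f$ is nonparametric, and the treatment of a third portion of cases, infected after departure. The constant rate is a further difficulty. Zhao et al. (2021) and Arntzen et al. (2023) showed that ignoring epidemic growth biases incubation estimates.

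We treat these problems together. Scale time so that departures take place during $[0,1]$. A person who leaves on date $c$ is infected on a date $u<c$ at rate $\lambda(u)$, at departure with probability $\kappa(c)$, and on a date $u>c$ at rate $\eta(u)$. As in (1.1), depletion of susceptibles is neglected, and $Y$ is independent of the infection and travel dates. Only people whose onset follows their departure enter the sample. The departure date $C$ and the duration time $T$ then have joint pdf $q(c,t)=w(c)m(c,t)$, where
$$m(c,t)=\int_0^\infty\lambda(c-x)f(t+x)\,dx+\kappa(c)f(t)+\int_0^t\eta(c+x)f(t-x)\,dx \tag{1.2}$$
and $w$ is proportional to the volume of travel. We observe $n$ independent copies $(C_i,T_i)$. All five functions $f,\lambda,\kappa,\eta,w$ are unknown. Among cases who left on date $c$, the proportion infected at departure is
$$p(c)=\kappa(c)\Big/\int_0^\infty m(c,t)\,dt .$$
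Constant $\lambda$ and $\kappa$ with $\eta=0$ give back (1.1).

Our main finding is that $F$ can be recovered in (1.2), and at the parametric rate once the epidemic is out of equilibrium. Variation in the infection rate, usually treated as a source of bias, is what identifies $F$ in that case. Equilibrium turns out to be a least favourable case.

Earlier nonparametric work uses more information on the infection time. Bacchetti and Jewell (1991) take its distribution from external data. Groeneboom (2021, 2024) takes it to be uniform on an observed exposure window, and obtains rate $n^{-1/3}$ for the maximum likelihood estimator of $F(t)$ and $n^{-2/5}$ after smoothing. Zhao et al. (2021) model the growth of the epidemic and give a Bayesian nonparametric analysis, but exclude cases who may have been infected elsewhere. In (1.2) there is no exposure window, and the infection time is not known to lie on either side of $C$. We know of no earlier identification or rate result in this setting.

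Several of our tools have precedents. Identity (2.2) below is a transport equation of the kind that links incidence and prevalence (Keiding, 1991). Removing a nuisance function by comparing nearby pairs follows Powell et al. (1989) and Ahn and Powell (1993). Recovering a sequence from the span of its shifts is the subspace idea of Moulines et al. (1995). Selecting an extreme member of an identified set, as in Theorem 1(b), parallels Patra and Sen (2016).

Section 2 treats identifiability, first without and then with departure dates. Section 3 constructs the estimators and gives their rates. Section 4 discusses the scope of the results. The proofs are collected in the supplementary sections at the end.

## 2. Identifiability of $(f,p)$

### 2.1 Duration Times Alone

For an integrable function $h$, write
$$R_rh(t)=\int_0^\infty e^{-rx}h(t+x)\,dx .$$
Call $(p,f)$ a *representation* of $h$ if (1.1) holds. When $p=1$ we allow $\mu=\infty$.

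**Theorem 1.** *Let $h$ be a pdf on $(0,\infty)$.*

*(a) The representations of $h$ with $p>0$ are exactly*
$$p_r=R_rh(0),\qquad f_r=(h-rR_rh)/p_r,$$
*where $r\ge0$ satisfies $h\ge rR_rh$ almost everywhere. These $r$ form an interval that contains zero.*

*(b) At most one representation has $F(t)=o(t)$ as $t\to0$. If it has $p>0$, it corresponds to the largest $r$.*

*(c) Suppose $h\propto\lambda S+\kappa f+\eta*f$, where $\lambda,\kappa>0$ are constants, $*$ denotes convolution, and $\eta\ge0$ is nonincreasing with $0<\int\eta<\infty$. Then $h$ has exactly the form (1.1) with incubation period $Y+W$, where $W\ge0$ is independent of $Y$ and $P(W>0)>0$.*

Parts (a) and (b) answer the nonparametric question of Wang et al. (2024) for model (1.1). Part (c) shows that this answer is fragile. Infection after departure makes the incubation period look longer, and no test of the nonparametric model (1.1) can detect it. A condition on $F$ near zero does not help, since $P(Y+W\le t)\le F(t)$.

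### 2.2 Duration Times with Departure Dates

From now on we assume model (1.2) and the following condition.

**A0.** The mean $\mu$ is finite. The functions $\lambda>0$ on $(-\infty,1]$, $\eta\ge0$ on $[0,\infty)$, and $\kappa\ge0$ and $w>0$ on $[0,1]$ are bounded and have bounded continuous derivatives. Both $\eta$ and $\eta'$ are integrable.

Define
$$a(c)=\lambda(c)-\eta(c)+\kappa'(c),\qquad H_c(t)=\int_t^\infty m(c,y)\,dy. \tag{2.1}$$
Thus $a(c)$ is the rate at which the total risk of infection grows when departure is postponed. Our results rest on the identity
$$\partial_cH_c(t)+m(c,t)=a(c)S(t)+\kappa(c)f(t), \tag{2.2}$$
proved in Section S1. Its right side has the form of (1.1), so the equilibrium mixture is the infinitesimal form of the general model. The difficulty is that the data determine $m$ only up to the unknown factor $w(c)$. We overcome this in two ways. The first uses the fact that onset is not immediate.

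**Theorem 2.** *Consider all parameters that satisfy A0 and $F(t)=o(t^2)$ as $t\to0$. If $a(c)>0$ for at least one $c$, then the distribution of $(C,T)$ determines $f$ and $p(\cdot)$ within this class. The statement is false if $o(t^2)$ is replaced by $O(t^2)$.*

The second way places no restriction on $F$ near zero. Say that a function has *order at most $k$* on an interval if it solves there a nontrivial homogeneous linear differential equation with constant coefficients, of order at most $k$.

**B1.** $S$ does not have order at most four on $(0,\infty)$.

**B2.** On some open interval $\mathcal I\subset(0,1)$, $\kappa>0$ and $a/\kappa$ is not constant.

**B3.** $\lambda-\eta$ does not have order at most two on any subinterval of $\mathcal I$.

**Theorem 3.** *Suppose that the true parameter satisfies A0 and B1–B3. Then every parameter that satisfies A0 and gives the same distribution of $(C,T)$ has the same $f$ and $p(\cdot)$.*

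The competing parameter need not satisfy B1–B3.

A function of finite order extends to an entire function of exponential type. The Gamma survival function with integer shape $k$ has least order $k$. These two facts give parts (b) and (c) below, and part (a) is immediate.

**Corollary 1.** *(a) $F(t)=o(t^2)$ holds for lognormal distributions, for Weibull and Gamma distributions with shape above two, and whenever $f$ vanishes near zero.*

*(b) B1 holds for lognormal distributions, non-exponential Weibull distributions, Gamma distributions with shape outside $\{1,2,3,4\}$, and every $f$ that has bounded support or vanishes near zero.*

*(c) B2 and B3 hold if, on $[0,1]$, $\lambda$ is a logistic, Gompertz, or Gaussian curve, $\kappa=\theta_1\lambda$, and $\eta=\theta_2\lambda$, with $\theta_1>0$ and $\theta_2\ne1$.*

None of B1–B3 can be omitted. If $f$ is exponential and $\eta=0$, then $m(c,\cdot)\propto f$ and $p$ is not identifiable, which is the exception found by Wang et al. (2024). The next two examples concern B3 and B2. In both, $f$ is any non-exponential pdf.

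**Example 1** (Exponential growth). Let $\eta=0$ and $\lambda(u)=e^{\gamma u}$ with $\gamma>0$. Put $f_\epsilon=f+\epsilon R_\gamma f$ for small $\epsilon>0$. Since $R_{\gamma+\epsilon}f_\epsilon=R_\gamma f$,
$$m=e^{\gamma c}R_\gamma f+\kappa f=\{e^{\gamma c}-\epsilon\kappa(c)\}R_{\gamma+\epsilon}f_\epsilon+\kappa(c)f_\epsilon .$$
After a factor depending on $c$ is moved into $w$, this is model (1.2) with growth rate $\gamma+\epsilon$ and incubation pdf proportional to $f_\epsilon$.

**Example 2** (Constant $a/\kappa$). Let $\eta=0$, $\kappa(u)=1/(1+e^{-u})$, and $\lambda=3\kappa-\kappa'$. Replacing $(\lambda,f)$ by $(2\kappa-\kappa',\,f+R_2f)$ leaves $m$ unchanged. To check this, integrate the $x$-derivative of $\kappa(c-x)R_2f(t+x)$ over $x>0$, using $(R_2f)'=2R_2f-f$.

## 3. Estimating the Incubation Distribution

### 3.1 A Pairwise Statistic

A *test function* is a Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi'$ integrable. For bounded $\psi$ let $M_\psi(c)=\int\psi(t)m(c,t)\,dt$ and $Q_\psi=wM_\psi$. For a test function let
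$$G_\psi(c)=a(c)E\psi(Y)+\kappa(c)E\psi'(Y).$$
With $\phi_l(c)=c^l(1-c)$ for $l\ge1$, define
$$\Omega_l(\chi,\psi)=\int_0^1\phi_l\{Q_\chi(Q_\psi'+Q_{\psi'})-Q_\psi(Q_\chi'+Q_{\chi'})\}\,dc. \tag{3.1}$$
Here $Q_\psi'$ is the derivative of $Q_\psi$ in $c$. The quantity $\Omega_l$ depends only on the distribution of $(C,T)$. The terms in $w'$ cancel, and (2.2) gives
$$\Omega_l(\chi,\psi)=\int_0^1\phi_lw^2(M_\chi G_\psi-M_\psi G_\chi)\,dc. \tag{3.2}$$

Let $b=n^{-2/7}$ and $k_b(x)=|x|b^{-2}I(|x|\le b)$. We estimate $\Omega_l(\chi,\psi)$ by
$$\hat\Omega_l(\chi,\psi)=\frac1{n(n-1)}\sum_{i\ne j}k_b(C_j-C_i)\,\phi_l\Big(\frac{C_i+C_j}2\Big)\Big\{\frac{2\chi(T_i)\psi(T_j)}{C_j-C_i}+\chi(T_i)\psi'(T_j)-\chi'(T_i)\psi(T_j)\Big\}.$$
Both $\Omega_l$ and $\hat\Omega_l$ are bilinear and antisymmetric.

To extract $F(t)$, we use for $s>0$ and $0\le t\le\infty$ the test function
$$\psi_{s,t}(x)=\int_0^{\min(x,t)}e^{-s(x-y)}\,dy,\qquad\text{which satisfies}\quad s\psi_{s,t}(x)+\psi_{s,t}'(x)=I(x\le t). \tag{3.3}$$

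The following conditions involve a constant $K\ge1$. Neither requires $f$ to be smooth or bounded.

**C1.** A0 holds, and $\lambda,\eta,\kappa,w$ are three times continuously differentiable. The constant $K$ bounds $\mu$, the sup norms of these four functions and of their first three derivatives, and the $L^1$ norms of $\eta,\eta',\eta'',\eta'''$.

**C2.** $w,\kappa,a\ge1/K$ on $[0,1]$, and $\lambda\ge1/K$ on $[-2K,1]$.

### 3.2 Minimax Rate under a Condition at Zero

For $0<\tau\le1$ let
$$\chi_\tau(t)=\tau^{-1}\max\{0,\min(t,\tau-t)\},\qquad \zeta_\tau(t)=\min(t/\tau,1),\qquad \hat\Gamma_\tau(\psi)=\hat\Omega_1(\chi_\tau,\psi)/\tau .$$
Let $\hat r$ minimize $|\hat\Gamma_\tau(\zeta_\tau)-s\hat\Gamma_\tau(\psi_{s,\infty})|$ over $s\in[K^{-2},2K^2]$. Define
$$\hat F_\tau(t)=\hat\Gamma_\tau(\psi_{\hat r,t})/\hat\Gamma_\tau(\psi_{\hat r,\infty}),$$
truncated to $[0,1]$, and equal to zero if the denominator vanishes.

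**Theorem 4.** *(a) Assume C1, C2, and $F(\tau)\le\tau/4$. For a constant $K'$ depending only on $K$,*
$$E\|\hat F_\tau-F\|_\infty\le K'\{F(\tau)/\tau^2+(n\tau^3)^{-1/2}\}.$$

*(b) Let $\beta>2$, and let $\mathcal P(\beta,K)$ consist of the parameters that satisfy C1, C2, and $F(t)\le Kt^\beta$ for all $t>0$. For every sufficiently large $K$, as $n\to\infty$,*
$$\inf_{\tilde F}\sup_{\mathcal P(\beta,K)}E\|\tilde F-F\|_\infty\asymp n^{-(\beta-2)/(2\beta-1)},$$
*where the infimum is over all estimators. The rate is attained by $\hat F_\tau$ with $\tau=n^{-1/(2\beta-1)}$.*

By part (a), a known positive lower bound on the incubation period gives rate $n^{-1/2}$, even in equilibrium or under exponential growth. The lower bound in part (b) is proved by perturbing the equilibrium model (1.1).

### 3.3 Root-$n$ Estimation out of Equilibrium

Let $e_j(t)=t^je^{-t}/j!$, and fix integers $J\ge4$ and $L\ge1$. Let $\mathbf O_l$ be the antisymmetric matrix with entries $\Omega_l(e_j,e_k)$, $1\le j,k\le J$. We regard such matrices as bivectors in the exterior algebra of $\mathbb R^J$, with $\mathbf x\wedge\mathbf y=\mathbf x\mathbf y^\top-\mathbf y\mathbf x^\top$. For $\mathbf v=(v_0,\dots,v_J)^\top$, put $\mathbf v_+=(v_1,\dots,v_J)^\top$ and $\mathbf v_-=(v_0,\dots,v_{J-1})^\top$. Consider three linear systems.

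*Step 1.* Find a unit bivector $\Xi$ with $\mathbf O_l\wedge\Xi=0$ for $l=1,\dots,L$.

*Step 2.* Find a unit vector $\mathbf v$ with $\Xi\wedge\mathbf v_+=\Xi\wedge\mathbf v_-=0$.

*Step 3.* Find the least-norm solution $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^J$ of the $2L+2$ equations
$$\mathbf z_l^\top\mathbf v_\pm=0\quad(l=1,\dots,L),\qquad \sum_l\mathbf z_l^\top\mathbf O_l\mathbf v_\pm=\mathbf v_-^\top\mathbf v_\pm .$$

Call $(J,L)$ *regular* if the homogeneous systems in Steps 1 and 2 have one-dimensional solution spaces. Section S4 shows that a regular pair exists under B1–B3, and that every regular pair gives
$$F(t)=\frac{\Gamma(\psi_{1,t})}{\Gamma(\psi_{1,\infty})},\qquad \Gamma(\psi)=\sum_{l,j}z_{lj}\,\Omega_l(e_j,\psi). \tag{3.4}$$

The estimator $\hat F$ is (3.4) with $\hat\Omega_l$ in place of $\Omega_l$. In Steps 1 and 2 it takes an eigenvector for the smallest eigenvalue of the Gram matrix of the system. In Step 3 it uses the Moore–Penrose inverse.

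To select $(J,L)$, fix an enumeration of all pairs. Among the first $n$, take the first pair for which the second-smallest eigenvalues in Steps 1 and 2 both exceed $1/\log n$. Set $\hat F=0$ if there is no such pair or if the denominator vanishes. The estimator does not use $K$ or $\mathcal I$.

**Theorem 5.** *Assume B1–B3, and C1 for some $K$. Then $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty[0,\infty)$ to a tight Gaussian process with mean zero. In particular, $\|\hat F-F\|_\infty=O_p(n^{-1/2})$.*

Thus the probability that incubation outlasts a given quarantine is estimable at the parametric rate, although no infection time is observed or bracketed.

## 4. Discussion

Departure dates allow the forward follow-up design to dispense with a parametric family, with equilibrium, and with the exclusion of later infections. They should therefore be kept in the analysis, and a recruitment window that spans a change in the course of the epidemic is an advantage.

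Some assumptions remain. The risk after departure depends on the calendar date and not on the time since departure. Theorem 1(c) shows that, in equilibrium, a risk of the latter kind cannot be separated from incubation. Ascertainment may depend on the departure date, since it is then absorbed in $w$, but not on the onset date. Follow-up is complete, and times are recorded exactly.

Conditions B1–B3 are sufficient, and we do not claim that they are necessary. The results concern rates and limits, and we have not studied efficiency or finite-sample accuracy. The variance of $\hat F$ should be expected to be large near Examples 1 and 2, where $\hat F_\tau$ is the natural choice.

## Supplementary Material

Throughout, $\lesssim$ hides a constant that depends only on $K$ and on fixed quantities such as $\beta,J,l$. We write $\mathcal L(s)=Ee^{-sY}$. Fubini's theorem gives the resolvent identity
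$$R_s-R_r=(r-s)R_sR_r=(r-s)R_rR_s. \tag{S.1}$$
It holds on integrable functions for distinct $r,s\ge0$, and on integrable functions of bounded support for all real $r,s$.

### S1. The Transport Identity

**Lemma 1.** *Under A0, (2.2) holds, and every test function satisfies*
$$M_\psi'+M_{\psi'}=G_\psi . \tag{S.2}$$
*Moreover, for $0<\tau\le1$,*
$$|G_{\chi_\tau}|+|G_{\zeta_\tau}-a|\le2(|a|+\kappa)\frac{F(\tau)}{\tau},\qquad M_{\chi_\tau}\ge\frac\tau4\Big\{\frac12-F(\tau)\Big\}\min_{[-2\mu,1]}\lambda . \tag{S.3}$$

*Proof.* Put $S=1$ on $(-\infty,0]$. Then
$$H_c(t)=\int_{-\infty}^0\lambda(c+x)S(t-x)\,dx+\kappa(c)S(t)+\int_0^\infty\eta(c+x)S(t-x)\,dx .$$
By A0 we may differentiate in $c$ under the integrals, and $\partial_cH_c$ is bounded. Also $\eta(u)\to0$ as $u\to\infty$. Integration by parts turns the two differentiated integrals into
$$\lambda(c)S(t)-\int_0^\infty\lambda(c-x)f(t+x)\,dx\qquad\text{and}\qquad-\eta(c)S(t)-\int_0^t\eta(c+x)f(t-x)\,dx .$$
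This proves (2.2). Multiply (2.2) by $\psi'$ and integrate. Since $\int\psi'H_c=M_\psi(c)$ and $\int\psi'S=E\psi(Y)$, we obtain (S.2), and hence (3.2).

The functions $\chi_\tau$ and $1-\zeta_\tau$ vanish beyond $\tau$, are bounded by one, and have derivatives bounded by $1/\tau$. This gives the first bound in (S.3).

For $t\le\tau$ we have $m(c,t)\ge\int_\tau^\infty\lambda(c+t-y)f(y)\,dy$. Restrict this integral to $y\le2\mu$. Markov's inequality gives $F(2\mu)\ge1/2$, and $\int\chi_\tau=\tau/4$. The second bound follows. ∎

### S2. Proof of Theorem 1

**For (a).** If $p>0$, put $r=(1-p)/(p\mu)$, so that $h=p(1+rR_0)f$. By (S.1), the operators $1+rR_0$ and $1-rR_r$ are inverse to each other. Hence $pf=h-rR_rh$. Integration gives $p=R_rh(0)$.

Conversely, if $h\ge rR_rh$, then $f_r$ is a pdf and $h=p_r(f_r+rR_0f_r)$. For $r>0$, integration shows that $f_r$ has finite mean $(1-p_r)/(rp_r)$, so (1.1) holds. For $r=0$ we get $(p_0,f_0)=(1,h)$.

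For $0\le s<r$, (S.1) gives
$$h-sR_sh=p_r\{f_r+(r-s)R_sf_r\}. \tag{S.4}$$
So if $r$ is admissible, then so is $s$.

**For (b).** The function $R_sf_r$ is continuous and positive at zero. By (S.4), $\liminf_{t\to0}t^{-1}\int_0^tf_s>0$ unless $s$ is the largest admissible value.

If a representation with $p=0$ exists, it is unique, because $S=h/h(0+)$. In that case $h$ is nonincreasing, so every $r$ is admissible and none is largest.

**For (c).** By continuity, some $r>0$ solves $r\{\kappa+R_r\eta(0)\}=\lambda$. Let $W$ have mass $r\kappa/\lambda$ at zero and density $(r/\lambda)(\eta-rR_r\eta)$ on $(0,\infty)$. This density is nonnegative because $\eta$ is nonincreasing. We have $P(W>t)=(r/\lambda)R_r\eta(t)$, so the total mass is one, $P(W>0)>0$, and $EW<\infty$.

The pdf and survival function of $Y+W$ are
$$\tilde f=(r/\lambda)\{\kappa f+(\eta-rR_r\eta)*f\},\qquad \tilde S=S+(r/\lambda)(R_r\eta)*f .$$
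Therefore $(\lambda/r)\tilde f+\lambda\tilde S=\lambda S+\kappa f+\eta*f$. ∎

### S3. Proof of Theorem 2

We first construct the perturbation that gives both the sharpness in Theorem 2 and the lower bound in Theorem 4. Let $f_0$ be uniform on $[1,2]$, with survival function $S_0$. Let $q_0$ be the joint pdf with $f=f_0$, $\lambda=\kappa=1$, $\eta=0$, and $w=2/5$.

**Lemma 2.** *There is a constant $K_0$ with the following property. For all small $\delta>0$ and all $\tau\in[0,1/2]$, some parameter satisfies C1 and C2 for every $K\ge K_0$, and its joint pdf $q_1$ and incubation distribution $F_1$ satisfy*
$$F_1(t)\le K_0\delta t^2I(t>\tau)\ \ (t\le1),\qquad F_1(1)\ge\delta/K_0,\qquad \iint(\sqrt{q_1}-\sqrt{q_0})^2\le K_0\delta^2\tau^3 .$$

*Proof.* Put $h_0=f_0+S_0$, $r=1-\delta$, and $\varrho=R_rf_0(\tau)\in[e^{-2},1]$. Let
$$\epsilon=\delta\varrho/(1-\delta\varrho),\qquad \nu=r(1+\epsilon),\qquad \gamma=r-\nu=-r\epsilon .$$
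Then $\epsilon\asymp\delta$ and $\epsilon=\delta(1+\epsilon)\varrho$. Since $rR_rS_0=S_0-R_rf_0$,
$$f_*:=h_0-\nu R_rh_0=f_0-\epsilon S_0+\delta(1+\epsilon)R_rf_0 .$$
This function equals $\epsilon\{e^{r(t-\tau)}-1\}$ on $[0,1)$, equals $1+O(\delta)$ on $[1,2]$, and vanishes beyond 2. Hence $f_1=f_*I(t>\tau)/Z$ is a pdf for a constant $Z=1+O(\delta)$, and $F_1$ satisfies the first two bounds.

Put $h_1=Z(f_1+\nu R_\gamma f_1)$. By (S.1), $f_*+\nu R_\gamma f_*=h_0$. Since $R_\gamma f_1(t)$ depends only on values to the right of $t$, we have $h_1=h_0$ on $(\tau,\infty)$. Since $f_*(\tau)=0$ and $h_0(\tau)=1$, we have $h_1(t)=e^{\gamma(t-\tau)}$ on $[0,\tau]$, where $h_0=1$. Thus $\int(\sqrt{h_1}-\sqrt{h_0})^2=O(\delta^2\tau^3)$. Normalizing $h_0$ and $h_1$ preserves this order.

Fix a smooth bounded function $\sigma$ with bounded derivatives and with $\sigma(u)=u$ on $[-2,1]$. Take
$$\lambda(u)=\nu e^{\gamma\sigma(u)},\qquad \kappa(c)=e^{\gamma c},\qquad \eta=0,\qquad w(c)=Ze^{-\gamma c}\Big/\!\int h_1 .$$
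Then $q_1(c,t)=h_1(t)/\int h_1$ and $a(c)=re^{\gamma c}$. Conditions C1 and C2 hold for all large $K$. ∎

*Proof of Theorem 2.* Suppose that a second parameter, marked by tildes, gives the same distribution. The functions $Q_\psi$ are continuous, so $\tilde M_\psi=\rho M_\psi$ on $[0,1]$, where $\rho=w/\tilde w$. By (S.2),
$$\tilde G_\psi=\rho'M_\psi+\rho G_\psi .$$
Take $\psi=\chi_\tau$ and let $\tau\to0$. By (S.3), both $G$ terms are $o(\tau)$, while $M_{\chi_\tau}/\tau$ stays away from zero. Hence $\rho'=0$. After rescaling $(\tilde\lambda,\tilde\kappa,\tilde\eta,\tilde w)$, we may assume $\rho=1$, so that $\tilde G_\psi=G_\psi$.

Taking $\psi=\zeta_\tau$ and letting $\tau\to0$ gives $\tilde a=a$. Taking $\psi(t)=1-e^{-st}$ then gives
$$\{a(c)-\kappa(c)s\}\mathcal L(s)=\{a(c)-\tilde\kappa(c)s\}\tilde{\mathcal L}(s),\qquad s>0 .$$
Choose $c$ with $a(c)>0$. The left side vanishes only at $s=a(c)/\kappa(c)$, or nowhere if $\kappa(c)=0$, and likewise for the right side. Hence $\tilde\kappa(c)=\kappa(c)$, and so $\tilde{\mathcal L}=\mathcal L$. The same display now gives $\tilde\kappa=\kappa$ everywhere, and therefore $\tilde p=p$.

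For the last claim, apply Lemma 2 with $\tau=0$. It gives $q_1=q_0$ for two different incubation distributions, both of which are $O(t^2)$, and $a>0$ for both parameters. ∎

### S4. Proof of Theorem 3

#### S4.1 Three technical lemmas

Let $V_0=\operatorname{span}(S,f)$, identifying functions that agree almost everywhere. Under B1 it has dimension two.

**Lemma 3.** *Assume A0 and B1–B3. For every open subinterval $\mathcal I'$ of $\mathcal I$, the functions $H_c$, $c\in\mathcal I'$, span at least three dimensions modulo $V_0$.*

*Proof.* Suppose not, and let $U=\operatorname{span}\{S,\,H_c:c\in\mathcal I'\}$. Then $\dim(U+\mathbb Rf)\le4$.

The space $U$ is a finite-dimensional space of absolutely continuous functions, so its coordinates are given by finitely many point evaluations. Hence $c\mapsto H_c$ is a continuously differentiable curve in $U$. By (2.2),
$$\partial_tH_c=\partial_cH_c-a(c)S-\kappa(c)f,\qquad \partial_tS=-f. \tag{S.5}$$
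Thus $\partial_t$ maps $U$ into $U+\mathbb Rf$.

If $f\in U$, then $U$ is invariant under $\partial_t$. By the Cayley–Hamilton theorem, $S$ has order at most four, contrary to B1.

So $f\notin U$ and $\dim U\le3$. For $x\in U$ write $\partial_tx=Ax-\ell(x)f$, with linear maps $A:U\to U$ and $\ell:U\to\mathbb R$. By (S.5),
$$AS=0,\qquad \ell(S)=1,\qquad \ell(H_c)=\kappa(c),\qquad AH_c=\partial_cH_c-a(c)S .$$
The curve $N_c=H_c-\kappa(c)S$ lies in $\ker\ell$, which has dimension at most two. It satisfies
$$\partial_cN_c=AN_c+(\lambda-\eta)(c)\,S .$$
Applying $\ell$ gives $(\lambda-\eta)(c)=-\ell(AN_c)$.

Therefore $\partial_cN_c=BN_c$, where $Bx=Ax-\ell(Ax)S$ is a fixed linear map of $\ker\ell$ into itself. Since $\lambda-\eta$ is a linear functional of $N_c$, it has order at most two on $\mathcal I'$. This contradicts B3. ∎

Let $\pi_j=Ee_j(Y)>0$, $\boldsymbol\pi=(\pi_0,\dots,\pi_J)^\top$, and $V=\operatorname{span}(\boldsymbol\pi_+,\boldsymbol\pi_-)$. Let $\mathbf M_c$ and $\mathbf G_c$ have entries $M_{e_j}(c)$ and $G_{e_j}(c)$, $1\le j\le J$. Since $e_j'=e_{j-1}-e_j$, (3.2) gives
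$$\mathbf G_c=(a-\kappa)\boldsymbol\pi_++\kappa\boldsymbol\pi_-,\qquad \mathbf O_l=\int_0^1\phi_lw^2\,\mathbf M_c\wedge\mathbf G_c\,dc=\mathbf A_l\wedge\boldsymbol\pi_++\mathbf B_l\wedge\boldsymbol\pi_-, \tag{S.6}$$
where $\mathbf A_l=\int\phi_lw^2(a-\kappa)\mathbf M_c\,dc$ and $\mathbf B_l=\int\phi_lw^2\kappa\mathbf M_c\,dc$.

**Lemma 4.** *Under A0 and B1–B3, a regular pair exists.*

*Proof.* We choose $J$, verify uniqueness in Steps 1 and 2, and then choose $L$.

*Choice of $J$.* The map $x\mapsto(\int e_j'x)_{j\ge1}$ is injective on the span of $S$, $f$, and the $H_c$. Indeed, if all entries vanish, then $\int e_jx$ does not depend on $j\ge0$. This integral tends to zero as $j\to\infty$, because $x$ is the sum of an integrable function and a bounded function vanishing at infinity. So all derivatives of the Laplace transform of $x$ vanish at 1, and $x=0$. The map sends $S$, $S+f$, and $H_c$ to the sequences $(\pi_j)$, $(\pi_{j-1})$, and $(M_{e_j}(c))$.

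By B2 there are two open subintervals of $\mathcal I$ on which $a/\kappa$ has disjoint ranges. By Lemma 3, each contains three dates whose $H_c$ are linearly independent modulo $V_0$. Finitely many independent sequences have independent truncations of every large length. So for large $J$ we have $\dim V=2$, and each of the two triples of vectors $\mathbf M_c$ is independent modulo $V$.

The sequences $(\pi_{j-1})$, $(\pi_j)$, $(\pi_{j+1})$, $j\ge1$, are also independent. Otherwise $\sum_j\pi_jz^j=\mathcal L(1-z)$ would be rational with denominator of degree at most two. The same would hold for the Laplace transform $\{1-\mathcal L(s)\}/s$ of $S$, contrary to B1. Enlarge $J$ so that these three sequences are independent on $1\le j\le J-1$.

*Step 1.* Suppose $\mathbf O_l\wedge\Xi=0$ for all $l\ge1$. By (S.6) and the Weierstrass theorem, $\mathbf M_c\wedge\mathbf G_c\wedge\Xi=0$ for all $c$. Write
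$$\Xi=\theta\,\boldsymbol\pi_+\wedge\boldsymbol\pi_-+\boldsymbol\pi_+\wedge\mathbf x+\boldsymbol\pi_-\wedge\mathbf y+\Xi_0,$$
with $\mathbf x,\mathbf y\in V^\perp$ and $\Xi_0\in\bigwedge^2V^\perp$. Let $\bar{\mathbf M}_c$ be the projection of $\mathbf M_c$ on $V^\perp$.

At the six chosen dates, $\mathbf G_c$ is a nonzero element of $V$. The component of the equation in $V\otimes\bigwedge^3V^\perp$ gives $\bar{\mathbf M}_c\wedge\Xi_0=0$. The vectors whose wedge with a nonzero bivector vanishes form a space of dimension at most two. Hence $\Xi_0=0$.

The equation now reduces to
$$\bar{\mathbf M}_c\wedge\{(a-\kappa)\mathbf y-\kappa\mathbf x\}=0 .$$
Each triple contains a date with $\bar{\mathbf M}_c\notin\operatorname{span}(\mathbf x,\mathbf y)$, and at that date $\mathbf x=(a/\kappa-1)\mathbf y$. The two dates have different values of $a/\kappa$. Hence $\mathbf x=\mathbf y=0$, and $\Xi$ is a multiple of $\boldsymbol\pi_+\wedge\boldsymbol\pi_-$. By (S.6), this bivector does solve the system.

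*Step 2.* The equations say that $\mathbf v_+,\mathbf v_-\in V$. Thus
$$v_j=\theta_1\pi_j+\theta_2\pi_{j-1}\quad(1\le j\le J),\qquad v_j=\theta_3\pi_{j+1}+\theta_4\pi_j\quad(0\le j\le J-1).$$
Comparing these for $1\le j\le J-1$ gives $\theta_2=\theta_3=0$ and $\theta_1=\theta_4$. So $\mathbf v$ is a multiple of $\boldsymbol\pi$.

*Choice of $L$.* Bivectors on $\mathbb R^J$ form a finite-dimensional space. So finitely many of the equations $\mathbf O_l\wedge\Xi=0$ imply all the others. ∎

**Lemma 5.** *Assume only A0, and let $(J,L)$ be regular. Then the system in Step 3 has full row rank, and $\Gamma(\psi_{1,t})=\theta F(t)$ for $0\le t\le\infty$, with a constant $\theta\ne0$.*

*Proof.* No nonzero vector $\mathbf x$ can satisfy $\mathbf O_l\wedge\mathbf x=0$ for all $l\le L$. Otherwise every $\mathbf x\wedge\mathbf y$ would solve Step 1, and these form a space of dimension $J-1>1$.

By (S.6), it follows that $\boldsymbol\pi_+$ and $\boldsymbol\pi_-$ are independent, since otherwise $\mathbf x=\boldsymbol\pi_+$ would be such a vector. Regularity then gives $\Xi\propto\boldsymbol\pi_+\wedge\boldsymbol\pi_-$ and $\mathbf v=\theta\boldsymbol\pi$ with $\theta\ne0$.

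The first $2L$ equations of Step 3 are independent and say that each $\mathbf z_l\in V^\perp$. For such vectors,
$$\sum_l\mathbf z_l^\top\mathbf O_l=(\alpha_1\boldsymbol\pi_++\alpha_2\boldsymbol\pi_-)^\top,\qquad \alpha_1=\sum_l\mathbf z_l^\top\mathbf A_l,\quad \alpha_2=\sum_l\mathbf z_l^\top\mathbf B_l .$$

We claim that $(\alpha_1,\alpha_2)$ takes every value in $\mathbb R^2$. If not, some $(\theta_1,\theta_2)\ne0$ has $\theta_1\mathbf A_l+\theta_2\mathbf B_l\in V$ for all $l$. Then
$$\mathbf O_l\wedge(\theta_2\boldsymbol\pi_+-\theta_1\boldsymbol\pi_-)=-(\theta_1\mathbf A_l+\theta_2\mathbf B_l)\wedge\boldsymbol\pi_+\wedge\boldsymbol\pi_-=0,$$
which was excluded above. So the system has full row rank. Its last two equations say that $(\alpha_1,\alpha_2)=(0,\theta)$.

Put $\chi_l=\sum_jz_{lj}e_j$. Then $G_{\chi_l}=\mathbf z_l^\top\mathbf G_c=0$, and (3.2) gives
$$\Gamma(\psi)=\alpha_1E\psi(Y)+\alpha_2E\{\psi(Y)+\psi'(Y)\}=\theta E\{\psi(Y)+\psi'(Y)\}.$$
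Now apply (3.3). ∎

#### S4.2 Completion of the proof

Let a second parameter satisfy A0 and give the same distribution. By (3.1), it has the same $\Omega_l$. By Lemma 4 there is a regular pair, and regularity depends only on the $\Omega_l$. Lemma 5 applies to both parameters and gives $\tilde F=F$.

With $\rho=w/\tilde w$ we have $\tilde H_c=\rho(c)H_c$. So (2.2) gives
$$(\tilde\kappa-\rho\kappa)f=\rho'H_c+(\rho a-\tilde a)S .$$
Suppose that $\tilde\kappa\ne\rho\kappa$ on an interval. Then $\operatorname{span}(S,H_c)=V_0$ for each $c$ in that interval. By (S.5), $V_0$ is invariant under $\partial_t$, contrary to B1. Hence $\tilde\kappa=\rho\kappa$, and $\tilde p(c)=\tilde\kappa(c)/\tilde H_c(0)=p(c)$. ∎

### S5. Proof of Theorem 4

#### S5.1 Expansion of the pairwise statistic

Let $P$ and $\mathbb P_n$ be the true and empirical distributions of $(C,T)$. We use two published bounds. Covering numbers are taken in $L_2$, at radius $\varepsilon$ times the norm of the envelope, uniformly over finitely supported probability measures.

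(E1) Suppose a pointwise measurable class has a square-integrable envelope $\mathcal E$ and log covering numbers at most $K_1/\varepsilon$. Then it is Donsker. The expected supremum of $|\mathbb P_n-P|$ over the class is at most $K_2n^{-1/2}\|\mathcal E\|_{P,2}$, where $K_2$ depends only on $K_1$ (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1).

(E2) Suppose a pointwise measurable class of symmetric kernels has envelope $\mathcal E$ and covering numbers bounded by a polynomial in $1/\varepsilon$. Then the degenerate term in the Hoeffding decomposition of the U-statistic has expected supremum at most $K_3n^{-1}\|\mathcal E\|_{P\times P,2}$, where $K_3$ depends only on the polynomial (Nolan and Pollard, 1987, Theorem 6 and the permanence properties of Euclidean classes).

Let $\Psi$ consist of $\chi_\tau,\zeta_\tau,e_1,\dots,e_J$ and all $\psi_{s,t}$ with $s\in[K^{-2},2K^2]$ and $t\in[0,\infty]$. Fix $l$ and $\chi\in\Psi$, and write $\phi=\phi_l$. Define
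$$\mathcal A\psi=2\phi Q_\psi'+\phi'Q_\psi+\phi Q_{\psi'},\qquad \mathcal B\psi=\phi Q_\psi,$$
$$\xi_\psi(c,t)=\chi(t)\mathcal A\psi(c)-\chi'(t)\mathcal B\psi(c)-\psi(t)\mathcal A\chi(c)+\psi'(t)\mathcal B\chi(c). \tag{S.7}$$

**Lemma 6.** *Assume C1, $0<\tau\le1$, and $F(\tau)\le\tau$. Then $\{\xi_\psi:\psi\in\Psi\}$ is Donsker, and*
$$E\sup_{\psi\in\Psi}\big|(\hat\Omega_l-\Omega_l)(\chi,\psi)-(\mathbb P_n-P)\xi_\psi\big|\lesssim n^{-4/7}\tau^{-1/2},$$
$$E\sup_{\psi\in\Psi}\big|(\hat\Omega_l-\Omega_l)(\chi,\psi)\big|\lesssim(n\tau)^{-1/2}.$$

*Proof.* Put $D(t)=1+\tau^{-1}I(t\le\tau)$. Every $\psi\in\Psi$ has $|\psi|\lesssim1$ and $|\psi'|\lesssim D$. The functions $\psi_{s,t}$ are monotone in $t$ and uniformly Lipschitz in $s$. With (3.3), this shows that $\{\psi\}$ and $\{\psi'\}$ have polynomial covering numbers, uniformly in $\tau$.

By (1.2) and C1, for $j\le3$,
$$|\partial_c^jq(c,t)|\lesssim1+f(t),\qquad \int|\partial_c^jq(c,t)|\,dt\lesssim1 .$$
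Since $F(\tau)\le\tau$, it follows that $\int D|\partial_c^jq|\,dt\lesssim1$ and $\int D^2q\,dt\lesssim1/\tau$ for each $c$. In particular, all $Q_\psi$ and $Q_{\psi'}$ lie in a fixed ball of $C^3[0,1]$.

Write $x=c_2-c_1$, and let subscripts on $\chi$ and $\psi$ denote evaluation at $t_1$ or $t_2$. The symmetrized kernel of $\hat\Omega_l$ is
$$k_b(x)\,\phi\Big(\frac{c_1+c_2}2\Big)\Big\{\frac{\chi_1\psi_2-\chi_2\psi_1}{x}+\frac{\chi_1\psi_2'+\chi_2\psi_1'-\chi_1'\psi_2-\chi_2'\psi_1}{2}\Big\}.$$
We bound its bias, its linear term, and its degenerate term.

*Bias.* Integrate the braces against $q(c-x/2,t_1)\,q(c+x/2,t_2)$ over $t_1,t_2$. The result is even in $x$. By Taylor's theorem it equals the braces in (3.1) plus $O(x^2)$. The function $k_b$ is a pdf. Midpoints $c$ within $b$ of an endpoint contribute $O(b^2)$, because $\phi=O(b)$ there. So the bias is $O(b^2)$, uniformly in $\psi$.

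*Linear term.* Twice the conditional expectation of the kernel given one observation is a function $\xi_{b,\psi}$ of the form (S.7), with $\mathcal A$ and $\mathcal B$ replaced by
$$\mathcal A_b\psi(c)=\int k_b(x)\phi(c+x/2)\{2Q_\psi(c+x)/x+Q_{\psi'}(c+x)\}\,dx,$$
$$\mathcal B_b\psi(c)=\int k_b(x)\phi(c+x/2)Q_\psi(c+x)\,dx .$$
Both integrals run over $c+x\in[0,1]$. With $\omega_b(c)=b+I(c\notin[b,1-b])$, we have
$$|(\mathcal A_b-\mathcal A)\psi(c)|+|(\mathcal B_b-\mathcal B)\psi(c)|\lesssim\omega_b(c)\big(\|Q_\psi\|_{C^2}+\|Q_{\psi'}\|_{C^2}\big). \tag{S.8}$$
For $c\in[b,1-b]$, this follows from Taylor's theorem, because $k_b(x)/x$ is odd. For other $c$, it follows from $|k_b(x)/x|\le b^{-2}$ and $\phi=O(b)$.

The operators in (S.8) are linear in $(Q_\psi,Q_{\psi'})$, so the same bound holds for differences of two test functions. A ball of $C^3[0,1]$ has metric entropy $O(1/\varepsilon)$ in the $C^2$ norm. Hence (E1) applies to $\{\xi_\psi\}$ with an envelope proportional to $D(t)$, and to $\{\xi_{b,\psi}-\xi_\psi\}$ with an envelope proportional to $\omega_b(c)D(t)$. The resulting bounds are $O\{(n\tau)^{-1/2}\}$ and $O\{b^{1/2}(n\tau)^{-1/2}\}$.

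*Degenerate term.* The kernel is a sum of fixed functions multiplied by $\psi_1,\psi_2,\psi_1',\psi_2'$. So (E2) applies with an envelope proportional to
$$I(|x|\le b)\big[b^{-2}+b^{-1}\{D(t_1)+D(t_2)\}\big].$$
The resulting bound is $O[n^{-1}\{b^{-3/2}+(b\tau)^{-1/2}\}]$.

With $b=n^{-2/7}$, all contributions other than $(\mathbb P_n-P)\xi_\psi$ are $O(n^{-4/7}\tau^{-1/2})$. ∎

#### S5.2 Completion of the proof

**For (a).** Define
$$\bar a=\tau^{-1}\int\phi_1w^2M_{\chi_\tau}a\,dc,\qquad \bar\kappa=\tau^{-1}\int\phi_1w^2M_{\chi_\tau}\kappa\,dc,\qquad r=\bar a/\bar\kappa .$$
By (S.3), C2, and the bound $m\lesssim1+f$, we have $M_{\chi_\tau}\asymp\tau$. So $\bar\kappa\asymp1$. Since $1/K\le a\le2K$ and $1/K\le\kappa\le K$, we also have $r\in[K^{-2},2K^2]$.

Put $\Gamma_0(\psi)=\bar aE\psi(Y)+\bar\kappa E\psi'(Y)$ and
$$\Delta=F(\tau)/\tau^2+\sup_{\psi\in\Psi}|\hat\Gamma_\tau(\psi)-\Gamma_0(\psi)| .$$
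By (3.2) and (S.3), $|\Omega_1(\chi_\tau,\psi)/\tau-\Gamma_0(\psi)|\lesssim F(\tau)/\tau^2$. Lemma 6 therefore gives
$$E\Delta\lesssim F(\tau)/\tau^2+(n\tau^3)^{-1/2}.$$

By (3.3),
$$\Gamma_0(\psi_{s,t})=\bar\kappa\{F(t)+(r-s)E\psi_{s,t}(Y)\}. \tag{S.9}$$
Also $\Gamma_0(\zeta_\tau)=\bar a+O\{F(\tau)/\tau\}$ and $sE\psi_{s,\infty}(Y)=1-\mathcal L(s)$. Hence, uniformly in $s$,
$$\hat\Gamma_\tau(\zeta_\tau)-s\hat\Gamma_\tau(\psi_{s,\infty})=\bar\kappa(r-s)\mathcal L(s)+O(\Delta).$$
Jensen's inequality gives $\mathcal L(s)\ge e^{-s\mu}\ge e^{-2K^3}$. Comparing the criterion at $\hat r$ and at $r$ yields $|\hat r-r|\lesssim\Delta$.

By (S.9), $\hat\Gamma_\tau(\psi_{\hat r,t})=\bar\kappa F(t)+O(\Delta)$ uniformly in $0\le t\le\infty$. So $\|\hat F_\tau-F\|_\infty\lesssim\Delta$ when $\Delta$ is below a constant. Otherwise the same bound holds by truncation. This proves (a).

**For (b).** Take $\tau=n^{-1/(2\beta-1)}$. The upper bound follows from (a).

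For the lower bound, apply Lemma 2 with $\delta=\tau^{\beta-2}$. For $t\le1$,
$$F_1(t)\le K_0\tau^{\beta-2}t^2I(t>\tau)\le K_0t^\beta .$$
So both parameters belong to $\mathcal P(\beta,K)$ for large $K$. Their squared Hellinger distance is at most $K_0\tau^{2\beta-1}=K_0/n$. The Hellinger affinity of the two sample distributions thus stays away from zero, and so does the sum of the error probabilities of any test (Tsybakov, 2009, Theorem 2.2).

The two values of $F(1)$ differ by at least $\delta/K_0$. Every estimator therefore has risk at least a constant multiple of $\delta=n^{-(\beta-2)/(2\beta-1)}$ at one of the two parameters. ∎

### S6. Proof of Theorem 5

Apply Lemma 6 with $\tau=1$. For fixed $(J,L)$, the processes
$$\sqrt n(\hat\Omega_l-\Omega_l)(e_j,\psi),\qquad l\le L,\ j\le J,\ \psi\in\Psi, \tag{S.10}$$
converge jointly to a tight Gaussian process with mean zero. In particular, $\hat{\mathbf O}_l-\mathbf O_l=O_p(n^{-1/2})$.

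We first treat the selection of $(J,L)$. By Lemma 4, the enumeration has a first regular pair. Consider one of the finitely many earlier pairs. By (S.6) and the start of the proof of Lemma 5, the system in Step 1 always has a nonzero solution. There are two cases.

- If the solution space in Step 1 has dimension at least two, the estimated second-smallest eigenvalue in that step is $O_p(n^{-1/2})$.
- If it has dimension one, then $\hat\Xi$ is root-$n$ consistent up to sign, and $\boldsymbol\pi$ solves Step 2. The pair is not regular, so the solution space in Step 2 has dimension at least two. The estimated second-smallest eigenvalue in Step 2 is then $O_p(n^{-1/2})$.

In either case the pair is rejected with probability tending to one. At the first regular pair, both eigenvalues have positive limits. So that pair is selected with probability tending to one, and we may treat it as fixed.

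At this pair, zero is a simple eigenvalue in Steps 1 and 2, and the system in Step 3 has full row rank by Lemma 5. Simple eigenvectors and least-norm solutions of full-rank systems depend smoothly on the coefficients. The signs of the eigenvectors do not affect $\hat F$, so we choose them consistently. Thus $\hat{\mathbf z}$ is a smooth function of $(\hat{\mathbf O}_1,\dots,\hat{\mathbf O}_L)$ near the true value, and
$$\hat{\mathbf z}-\mathbf z=\dot{\mathbf z}(\hat{\mathbf O}-\mathbf O)+O_p(n^{-1})$$
for a fixed linear map $\dot{\mathbf z}$.

It follows that, uniformly in $\psi\in\Psi$,
$$(\hat\Gamma-\Gamma)(\psi)=\sum_{l,j}z_{lj}(\hat\Omega_l-\Omega_l)(e_j,\psi)+\sum_{l,j}\{\dot{\mathbf z}(\hat{\mathbf O}-\mathbf O)\}_{lj}\,\Omega_l(e_j,\psi)+O_p(n^{-1}).$$
By Lemma 5, $\Gamma(\psi_{1,t})=\theta F(t)$ with $\theta\ne0$. Hence, uniformly in $t$,
$$\hat F(t)-F(t)=\theta^{-1}\big\{(\hat\Gamma-\Gamma)(\psi_{1,t})-F(t)\,(\hat\Gamma-\Gamma)(\psi_{1,\infty})\big\}+O_p(n^{-1}).$$
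Thus $\sqrt n(\hat F-F)$ is a fixed bounded linear function of the processes (S.10), plus $o_p(1)$. The continuous mapping theorem completes the proof. ∎
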